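# Sharp Limits of Anytime-Valid Inference from Many LLM Annotations with Adaptive Human Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores from large language models (LLMs) can reduce the number of human labels needed to estimate a population mean. Gao, Hu, Liu and Zhou (2026) showed that predictable betting combines a fixed number of such auxiliary moments at no first-order cost. We determine how far this extends when the number $r$ of moments grows. Suppose that $k$ of $n$ streaming items are audited, and that standard Gaussian scores linearly explain a fraction $\eta$ of the label variance in an unknown direction. When $n^{2/3}\lesssim k=o(n)$, $r\ge k$ and $2k\log(n/k)/r\to c^2$, we find the exact minimax variance factor over all adaptive audit rules and all $e$-values. It is an explicit function $v(c,\eta)$, equal to $1$ at $c=0$ and to $1-\eta$ at $c=\infty$. Each human label therefore supports on the order of $\log(n/k)$ moments, and no more. The matching procedure uses the known law of the scores and never estimates the regression coefficient. We prove two further lower bounds. Predictable betting gains nothing in the worst case once $r\gg k$, so it can be inefficient by an arbitrarily large factor. For $0<c<\infty$, no audit rule is efficient at both time $n/2$ and time $n$.

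## 1 Introduction

Machine annotation is cheap enough that one item can be scored by many models, under many prompts, against many criteria. Human labels remain scarce. An analyst who wants the mean human label may thus hold more scores per item than labels in total, without knowing which combination of scores is informative.

Gao, Hu, Liu and Zhou (2026), hereafter GHLZ, propose an anytime-valid method for this estimation problem, called AAELI. It audits items adaptively and bets along an efficient combination of moments learned from the past. By their Theorem 4.6, learning this combination preserves the profile empirical-likelihood statistic, and the number of moments drops out of the mixture correction. With a learned Neyman audit rule, the method attains an information bound that covers all $e$-values (their Proposition 4.2).

These results hold the data law and the number of moments fixed. In that regime auxiliary moments are free, predictable betting loses nothing, and one audit rule is efficient at every large horizon. This article shows how each of the three conclusions fails when the moments are numerous.

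### 1.1 Related Works

Prediction-powered and active inference correct a predictor using audited labels (Angelopoulos et al., 2023; Zrnic and Candès, 2024). Zhang, Brown and Cai (2019) and Portier and Segers (2019) allow a growing number of control variates with known means, but far fewer of them than labels. The efficiency bounds of Armstrong (2022) and Li and Simchi-Levi (2026) cover dependent designs for a fixed data law. In the latter, a design matters only through its average propensity. Our optimal rule has the same average propensity as uniform auditing, so such bounds cannot detect its advantage.

Selecting a sample to balance covariates is classical (Deville and Tillé, 2004) and has been applied to active inference (Chen et al., 2025). Online thinning reduces discrepancy (Dwivedi et al., 2019). Fiedler et al. (2026) express the limit of online Gaussian sign balancing as a control problem. The mechanism closest to our audit rule is the sparse regression encoder of Venkataramanan, Sarkar and Tatikonda (2014). It repeatedly picks the best-aligned vector from a Gaussian dictionary and gives it a decreasing coefficient, so each choice is worth the logarithm of the number of candidates. We also use the fact that explained variance can be estimated from fewer labels than features (Kong and Valiant, 2018). To our knowledge, these works give neither a minimax bound for inference over label-dependent audit rules nor a matching $e$-value.

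Test supermartingales stay valid when the null law is reselected over time, and can therefore be weaker than $e$-processes (Ramdas et al., 2022). Our betting bound uses this principle. For a bounded mean, Clerico (2024) shows that coin betting is a complete class under a conditional-mean null but not under an i.i.d. null. With auditing, we show that the gap is of first order and unbounded.

### 1.2 Contributions

Our main result is the exact efficiency curve $v(c,\eta)$. Theorem 4.1 proves that no audit rule and no $e$-value can improve on it. For finite $c$, it lies strictly above the factor $1-\eta$ available with a known regression coefficient. Theorem 4.2 matches it, with no model for the labels, when the law of the scores is known.

Theorem 4.3 bounds every betting procedure, including AAELI with any learner and any audit rule. When $k\ll r\ll k\log(n/k)$, betting cannot guarantee any gain from the scores, although the whole gain is available. A gap persists at the fixed audit rate used by GHLZ. Theorem 4.4 shows that efficient auditing requires knowledge of the horizon.

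### 1.3 Organization

Section 2 defines the efficiency criterion. Section 3 constructs the curve and the procedure. Section 4 states the theorems, and Section 5 discusses their scope. The appendix contains the proofs.

## 2 Problem Formulation

The pairs $(Z_t,Y_t)$ are i.i.d., with scores $Z_t\sim N(0,I_r)$ and human labels $Y_t\in[0,1]$. Let $\mathcal P_r$ be the set of all such laws. Any known score law with a density can be brought to this form by the Rosenblatt transformation. Put $h=\sqrt r\,Z/\|Z\|$, so that $\mathbb Eh=0$ and $\mathbb Ehh^\top=I_r$. For $P\in\mathcal P_r$, define
$$
\mu_P=\mathbb E_PY,\qquad s_P^2=\operatorname{Var}_PY,\qquad \beta_P=\mathbb E_P[Yh],\qquad \eta_P=\|\beta_P\|^2/s_P^2 .
$$
Thus $\eta_P$ is the fraction of label variance explained linearly by $h$.

Auditing follows the protocol of GHLZ. After seeing $Z_t$ and the history $\mathcal F_{t-1}$, the analyst chooses $\pi_t\in[0,1]$, draws $R_t\sim\operatorname{Bernoulli}(\pi_t)$, and observes $Y_t$ if $R_t=1$. The initial information may contain random seeds and unlabeled data, but its law does not depend on $P$. The horizon is $n$, the label budget is $k$, and the audit rate is $\rho=k/n$. We write $K$ for the number of labels actually used.

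A *procedure* applies an audit rule to $n^+=(1+o(1))n$ items and reports statistics $\mathcal E(\mu)\ge0$ with
$$
\mathbb E_P\,\mathcal E(\mu_P)\le1\qquad\text{for all }P\in\mathcal P_r. \tag{1}
$$
This includes the value of any $e$-process. It also includes $\mathbf 1\{\mu\notin\mathcal C_n\}/\alpha$ for any $(1-\alpha)$ confidence sequence $(\mathcal C_t)$.

A *betting procedure* has $\mathcal E(\mu)=\prod_tL_t$, where $L_t\ge0$ depends on $\mu$, the history and $(Z_t,R_t,R_tY_t)$. For every history and every $P\in\mathcal P_r$ with mean $\mu$, the expectation of $L_t$ over the new item must be at most one. Mixtures of such products have the same form, so both constructions of GHLZ are betting procedures.

Like GHLZ, we measure efficiency by local log-evidence. Fix $\eta\in(0,1)$. A sequence of laws $P_n$ and candidate means $\mu_n$ is an *$\eta$-alternative* if
$$
\liminf s_{P_n}^2>0,\qquad \liminf\eta_{P_n}\ge\eta,\qquad
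\Lambda_n:=\frac{k(\mu_n-\mu_{P_n})^2}{2s_{P_n}^2}\to\infty,\qquad \Lambda_n\le k^{1/20}.
$$
A procedure *attains the variance factor $V$* if, for some deterministic $k^+\sim k$ and every $\eta$-alternative,
$$
P_n\{K\le k^+,\ \log\mathcal E(\mu_n)\ge\Lambda_n/V\}\to1. \tag{2}
$$
A candidate at distance $s_P\sqrt{2V\log(1/\alpha)/k}$ is then rejected at a small level $\alpha$. Ignoring the scores corresponds to $V=1$. For fixed $r$, uniform auditing and auxiliary vector $(1,h)$, the variance of GHLZ corresponds to $V=1-\eta+\rho\eta$.

## 3 Methodology

The procedure uses a weighted average of the audited labels. The linear part of its error is the inner product of $\beta_P$ with the weighted sum of the audited scores. We choose the audits to keep that sum short, which reduces the error whatever the direction of $\beta_P$.

### 3.1 The Efficiency Curve and Optimal Weights

Write $\sigma^2=1-\eta$. For $0<c<\infty$, let $y_0\in(\sigma,1)$ be the unique solution of
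$$
\int_{y_0}^1q(z)\,dz=c^2,\qquad q(z)=\frac{2z^2(z-y_0)}{(z^2-\sigma^2)^2},
$$
and define
$$
v(c,\eta)=\frac{c^2y_0}{\int_{y_0}^1z^{-1}q(z)\,dz},\qquad v(0,\eta)=1,\qquad v(\infty,\eta)=1-\eta. \tag{3}
$$
For $x\in[0,1]$, define $y(x)$ by $\int_{y_0}^{y(x)}q=c^2x$. With $v=v(c,\eta)$, set
$$
w=\frac{v}{y_0y},\qquad u=\left\{\frac{v\,(y-y_0)}{c\,y_0\,(y^2-\sigma^2)}\right\}^2. \tag{4}
$$

**Proposition 3.1.** *For $0<c<\infty$, $v(c,\eta)$ is the minimum of $\sigma^2\int_0^1\omega^2+\eta\, U(1)$ over continuous $\omega,U\ge0$ satisfying*
$$
\int_0^1\omega=1,\qquad U'=\omega^2-2c\,\omega\sqrt U,\qquad U(0)=0.
$$
*The pair $(w,u)$ is a minimizer. Moreover, $1-\eta<v<1$ and $v\le1-\eta+\eta/(4c^2)$. The function $v(\cdot,\eta)$ is continuous on $[0,\infty]$.*

Here $U$ represents the squared length of the weighted score sum. The term $\omega^2$ is the imbalance added by a new audit, and $2c\,\omega\sqrt U$ is the most that selection can remove.

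### 3.2 Balancing Audits

Fix a floor $\underline\pi\in[0,\rho)$, and let $h^{(1)}$ be the first coordinate of $h$. Define
$$
\psi(z)=\underline\pi+(1-\underline\pi)\mathbf 1\{z\ge a\},\qquad
A=\rho^{-1}\mathbb E[h^{(1)}\psi(h^{(1)})],\qquad c_n=A\sqrt{k/r},
$$
where $a$ is chosen so that $\mathbb E\psi(h^{(1)})=\rho$.

Choose constants $0<c_0\le c_n$ and $\epsilon>0$. Take $w$ from (4) with $c=c_0$, and let $u_\epsilon$ solve
$$
u_\epsilon'=w^2-2\ell u_\epsilon,\qquad u_\epsilon(0)=0,\qquad\text{where }\ \zeta=\sqrt{u_\epsilon+\epsilon},\quad \ell=c_0w/\zeta. \tag{5}
$$
Write $w_t,\zeta_t,\ell_t$ for the values at $t/n$. The current imbalance and the direction opposing it are
$$
X_t=\frac1{\sqrt{kr}}\sum_{s\le t}w_sR_sh_s,\qquad e_t=-\frac{X_{t-1}}{\|X_{t-1}\|}.
$$
If $X_{t-1}=0$, let $e_t$ be an independent uniform direction. We audit with probability
$$
\pi_t=\rho+\kappa_t\{\psi(e_t^\top h_t)-\rho\},\qquad
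\kappa_t=\frac{c_0}{c_n}\min\Bigl\{1,\frac{\|X_{t-1}\|}{\zeta_t}\Bigr\}. \tag{6}
$$
This rule reads no labels, respects the floor, and satisfies $\mathbb E[\pi_t\mid\mathcal F_{t-1}]=\rho$.

### 3.3 $e$-Values and Confidence Sequences

Let $\phi_t=\prod_{t<s\le n}(1-\ell_s/n)$. The test statistic and its approximate variance are
$$
T(\mu)=\frac1{\sqrt k}\sum_{t=1}^nw_tR_t(Y_t-\mu),\qquad
\mathcal V_P=\frac1n\sum_{t=1}^nw_t^2\{s_P^2-(1-\phi_t^2)\|\beta_P\|^2\}.
$$
The variance involves only the length of $\beta_P$, which a small pilot can estimate.

Put $N=\lceil k^{1/16}\rceil$. Before time $1$, fully audit $N$ groups of $\lceil k^{3/4}\rceil$ items, at a total cost of $o(k)$. In each group, estimate $s_P^2$ and $\|\beta_P\|^2$ by the U-statistics with kernels $(Y-Y')^2/2$ and $YY'h^\top h'$, and substitute them into $\mathcal V_P$. Let $\widehat{\mathcal V}$ be a median of the $N$ results. With $H=\{\|X_{t-1}\|\le\zeta_t\text{ for all }t\le n\}$, report
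$$
\mathcal E(\mu)=\frac{\mathbf 1_H}{2}\min\left\{e^{N/2},\ \int_{|\lambda|\le k^{1/20}}
e^{\lambda T(\mu)-\lambda^2\widehat{\mathcal V}/2}\,\frac{d\lambda}{\pi(1+\lambda^2)}\right\}. \tag{7}
$$

For continuous monitoring, let $E_t(\mu)$ be any betting process on the same audits, such as that of GHLZ when $\underline\pi>0$. Given (1), the process $\{E_t(\mu)+\mathcal E(\mu)\mathbf 1\{t\ge n\}\}/2$ has null expectation at most one at every stopping time. Inverting it gives a confidence sequence, at a cost of $\log2$ in evidence at time $n$.

## 4 Theoretical Justification

All results assume the following growth condition.

**Condition 4.1.** *As $n\to\infty$, we have $k\le n/2$, $n=O(k^{3/2})$ and $r\ge k$.*

### 4.1 The Minimax Variance Factor

**Theorem 4.1.** *Suppose that $\rho\to0$ and $2k\log(1/\rho)/r\to c^2\in[0,\infty]$. Then no procedure attains a variance factor $V<v(c,\eta)$.*

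The audit rule may depend on past labels and need not have a floor. Since (1) requires validity under only one score law, the bound also covers procedures that are valid under all score laws, as in GHLZ.

**Theorem 4.2.** *Suppose that $c_n\to c\in(0,\infty]$, and let $V>v(c,\eta)$. There are $c_0<c$ and $\epsilon>0$ for which the construction (6)–(7) satisfies (1) for all $n\ge n_0$ and attains $V$. The threshold $n_0$ does not depend on the label law.*

Validity here is the exact inequality (1), and it needs neither linearity nor a correct value of $\eta$. For $n<n_0$ one may set $\mathcal E=1$. The theorem allows a fixed audit rate.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1 with $c>0$, the infimum of the attainable variance factors is $v(c,\eta)$. This remains true under any floor $\underline\pi=o(\rho)$.*

Thus the whole linear gain is available when $r\ll k\log(1/\rho)$, and none of it can be guaranteed when $r\gg k\log(1/\rho)$. To first order, this threshold is the entropy of the audit indicators $(R_1,\ldots,R_n)$.

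### 4.2 Limits of Predictable Betting

**Theorem 4.3.** *Suppose that $k/r\to\gamma\in[0,1]$. No betting procedure attains a variance factor below*
$$
v_{\rm bet}(\gamma,\eta)=\frac{\eta^2\gamma}{-\log(1-\eta^2\gamma)},\qquad v_{\rm bet}(0,\eta)=1.
$$

If $k\ll r\ll k\log(1/\rho)$, betting cannot go below $1$, whereas (7) attains every $V>1-\eta$. The ratio is unbounded as $\eta\uparrow1$. A product of fair bets must remain valid even if the label law changes after each item. The cancellation in $\beta_P^\top X_n$ requires the same $\beta_P$ throughout.

**Remark 4.1.** The gap is also present at a fixed audit rate. Take $\rho=0.2$ and $\underline\pi=0.05$, as in the experiments of GHLZ, with $r=k$ and $\eta=1/2$. Then $c_n\to1.1457\ldots$, and Proposition 3.1 gives $v<0.60$. In contrast, $v_{\rm bet}>0.86$.

**Remark 4.2.** The proofs of Theorems 4.1 and 4.3 give alternatives along which the probability in (2) tends to zero. The bounds therefore also hold under an expected budget $\mathbb EK\le(1+o(1))k$. To see this, apply them with budget $(1+\delta)k$. Markov's inequality keeps $P_n\{K\le(1+\delta)k\}$ away from zero, and we may then let $\delta\downarrow0$.

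### 4.3 Dependence on the Horizon

At time $\lfloor n/2\rfloor$, with budget $k/2$, the optimal factor is $v(c/\sqrt2,\eta)$. Corollary 4.1 approaches the optimum at either horizon separately.

**Theorem 4.4.** *Under the assumptions of Theorem 4.1 with $0<c<\infty$, there is $\epsilon_0=\epsilon_0(c,\eta)>0$ with the following property. No single audit rule admits $e$-values that attain both $v(c,\eta)+\epsilon_0$ at time $n$ with budget $k$, and $v(c/\sqrt2,\eta)+\epsilon_0$ at time $\lfloor n/2\rfloor$ with budget $k/2$.*

This loss does not come from testing twice, which costs only $\log2$ in evidence. The two horizons call for different weights, and hence for different items to be audited.

## 5 Conclusion

The dimension-free efficiency of predictable betting cannot hold uniformly once the number of moments reaches the number of labels. Adaptive auditing extends the usable number of moments by a further factor of order $\log(1/\rho)$, and (3) gives the exact transition. Reaching that limit requires inference other than item-by-item betting, together with an audit rule tuned to the horizon.

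Three limitations remain. The matching procedure uses the law of the scores, and we do not know whether the same curve is attainable when that law is unknown. At a fixed audit rate we prove a separation from betting but not the exact optimum. Finally, the lower bounds use continuous labels with diffuse coefficients, and the constants in (7) are chosen for the proof rather than for practical sample sizes.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.1

As a function of $y_0$, the integral $\int_{y_0}^1q$ is continuous and strictly decreasing. It vanishes at $1$ and diverges as $y_0\downarrow\sigma$. Hence $y_0$ exists, is unique, and decreases continuously and strictly with $c$.

Put $p=y^2-\sigma^2$. Then $p>0$ and $p(1)=\eta$. Since $y'=c^2/q(y)$ on $(0,1]$,
$$
p'=\frac{c^2p^2}{y(y-y_0)},\qquad \sigma^2+p-\frac{c^2p^2}{p'}=y_0y. \tag{A1}
$$
A change of variables gives $\int_0^1y^{-1}=y_0/v$. It follows that $\int w=1$ and $\sigma^2<y_0^2\le v\le y_0<1$. Because $y_0yw=v$, every $\omega\in L^2[0,1]$ with $\int\omega=1$ satisfies
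$$
\int y_0y\,\omega^2=v+\int y_0y\,(\omega-w)^2. \tag{A2}
$$

For a feasible pair $(\omega,U)$, completing the square gives
$$
(pU)'=\Bigl(p-\frac{c^2p^2}{p'}\Bigr)\omega^2+p'\Bigl(\sqrt U-\frac{cp\,\omega}{p'}\Bigr)^2.
$$
Integrating and using (A1)–(A2) shows that the objective is at least $v$.

By (4) and (A1), $\sqrt u=cpw/p'$. Differentiating (4) gives $(\sqrt u)'=w^2/(2\sqrt u)-cw$. Hence $(w,u)$ is feasible and has objective $v$.

For $\omega=1$, the solution $U$ stays below $1/(4c^2)$. This proves the remaining inequality and continuity at $c=\infty$. Continuity on $(0,\infty)$ follows from (3), and continuity at zero follows from $y_0\to1$. ∎

### A.2 Proof of Theorem 4.1

In all lower-bound proofs we write $n,k$ for $n^+,k^+$, and increase $k$ by a bounded amount when divisibility is needed. This preserves the limits in the hypotheses and changes $\Lambda_n$ by a factor $1+o(1)$.

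**The hard family.** Let $G$ be standard normal, with distribution function $\Phi$. For $\tau>0$, put
$$
g_\tau=\mathbb E[G\,\Phi(\tau G)],\qquad \chi=g_\tau^2/\operatorname{Var}\Phi(\tau G).
$$
Then $\chi\le1$, and $\chi\to1$ as $\tau\downarrow0$. Fix $\tau$ small enough that $\bar\eta=\eta/\chi<1$, and write $\bar\sigma^2=1-\bar\eta$. Define $P_{x,b}\in\mathcal P_r$ by
$$
Y=\Phi(\tau W),\qquad W=x+b^\top Z+\bar\sigma G,
$$
with $G$ independent of $Z$. Observing $Y$ is equivalent to observing $W$. By symmetry, $P_{0,b}$ has mean $1/2$ for every $b$.

Set $\theta=k^{-12/25}$, so that $k\theta^2=k^{1/25}$. Suppose that $\|b_n\|^2\to\bar\eta$, and let $P_n=P_{\theta,b_n}$. Gaussian integration by parts gives
$$
\mu_{P_n}-\tfrac12\sim g_\tau\theta,\qquad \|\mathbb E[YZ]\|^2\to\bar\eta g_\tau^2 .
$$
Also $s_{P_n}^2\to\operatorname{Var}\Phi(\tau G)$. For a unit vector $e$,
$$
\mathbb E\{e^\top(Z-h)\}^2=r^{-1}\mathbb E(\|Z\|-\sqrt r)^2\le2/r,
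$$
so $\|\mathbb E[YZ]-\beta_{P_n}\|\to0$. Hence $(P_n,1/2)$ is an $\eta$-alternative with $\Lambda_n\sim\chi k\theta^2/2$.

Let $Q$ be the law of the observed history when $b\sim N(0,\bar\eta I_r/r)$ is drawn once and the items then follow $P_{\theta,b}$. Write $\mathcal E=\mathcal E(1/2)$.

**Lemma A.1.** *Suppose that there are probability laws $Q_x$, $x\in\mathbb R$, and statistics $M$ and $\mathcal I\ge0$ such that*
$$
\frac{dQ_x}{dQ}=\exp\{(x-\theta)M-(x-\theta)^2\mathcal I/2\},\qquad \mathbb E_{Q_0}\mathcal E\le1.
$$
*Then, for constants $0<V<\chi V_0$,*
$$
Q\{\mathcal I\le k/V_0,\ \log\mathcal E\ge\chi k\theta^2/(2V)\}\to0. \tag{A3}
$$
*If also $Q\{K\le k,\ \mathcal I>k/V_0\}\to0$, the procedure attains no $V<\chi V_0$.*

*Proof.* Put $\mathcal I_0=k/V_0$, and choose $\delta>0$ with $1+4\delta\le\chi V_0/V$. The assumptions give
$$
\mathbb E_Q[\mathcal E e^{-\theta M-\theta^2\mathcal I/2}]\le1,\qquad
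\mathbb E_Q\,e^{\delta\theta M-\delta^2\theta^2\mathcal I/2}=1.
$$
Apply Markov's inequality to each. On $\{\mathcal I\le\mathcal I_0\}$, outside an event of probability at most $e^{-\delta\theta^2\mathcal I_0}+e^{-\delta^2\theta^2\mathcal I_0/2}\to0$, we have $M<\delta\theta\mathcal I_0$ and
$$
\log\mathcal E<\theta M+\theta^2\mathcal I/2+\delta\theta^2\mathcal I_0<(1+4\delta)\theta^2\mathcal I_0/2.
$$
This proves (A3).

For the last claim, take $V'\in(V,\chi V_0)$. The event $F=\{K\le k,\ \log\mathcal E\ge\chi k\theta^2/(2V')\}$ has $Q(F)\to0$. Now $Q(F)$ is the prior average of $P_{\theta,b}(F)$, and $\|b\|^2\to\bar\eta$ in prior probability. Hence there are $b_n$ with $\|b_n\|^2\to\bar\eta$ and $P_{\theta,b_n}(F)\to0$. Along this sequence, the event in (2) is eventually contained in $F$. ∎

**The geometry of online selection.** If fewer than $k$ items are audited, extend the stream and audit every further item until there are $k$. At most $2n$ items are involved. Split the first $k$ audited items into $B$ consecutive groups of size $j=k/B$.

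Let $\mathbf X_i$ be the $r\times j$ matrix with columns $Z_t/\sqrt r$ from group $i$. Let $\Pi_i$ be the orthogonal projection onto the span of the first $i$ groups. Identify $\omega\in\mathbb R^k$ with the step function $x\mapsto\omega_{\lceil kx\rceil}$, write $\omega^{(i)}$ for its $i$th block, and put
$$
\Delta_i(\omega)=k^{-1/2}\mathbf X_i\omega^{(i)},\qquad S_i(\omega)=\sum_{l\le i}\Delta_l(\omega).
$$

**Lemma A.2.** *Suppose that $\rho\to0$ and $\limsup2k\log(1/\rho)/r\le c^2$, where $0<c<\infty$. For each fixed $B>4c^2$, there are events $\Omega_B$ with $Q(\Omega_B)\to1$ on which the following hold for every $\omega\in\mathbb R^k$.*

*(i) $\|S_B(\omega)\|\le(2+c)\|\omega\|_{L^2}$.*

*(ii) Let $p$ be positive and continuous on $[0,L]\subseteq[0,1]$, with $p'>0$ on $(0,L]$ and $1/p'$ extending continuously to $[0,L]$. Put $p_i=p(i/B)$ and $d_i=p_i-p_{i-1}$. For integers $m\le LB$,*
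$$
p_m\|S_m\|^2\ge\int_0^{m/B}\Bigl(p-\frac{c^2p^2}{p'}-\epsilon_B\Bigr)\omega^2
+\sum_{i\le m}d_i\Bigl\|S_{i-1}+\frac{p_i}{d_i}\Pi_{i-1}\Delta_i\Bigr\|^2. \tag{A4}
$$
*Here $\epsilon_B$ depends only on $p,c,B$, and tends to zero as $B\to\infty$.*

*Proof.* We use the following fact (Davidson and Szarek, 2001, Theorem II.13). The norm of a $d\times j$ standard Gaussian matrix exceeds $\sqrt d+\sqrt j+z$ with probability at most $e^{-z^2/2}$. If $d\ge j$, its least singular value is below $\sqrt d-\sqrt j-z$ with at most the same probability.

There are at most $(2en/j)^j$ subsets of size $j$ among $2n$ items. Take $z^2=2j\log(2en/j)+2k$. The hypotheses imply $k/r\to0$ and $z^2/r\le c^2/B+o(1)$. A union bound with $d=r$ shows that, with probability tending to one,
$$
s_{\min}(\mathbf X_i)\ge1-2c/\sqrt B\qquad\text{for all }i.
$$
The same argument for the norm, with $j=k$, proves (i).

Next condition on the history at the stopping time when group $i-1$ is complete. Then $\Pi_{i-1}$ is fixed and has rank at most $k$, while the later scores are independent standard Gaussian vectors. A union bound with $d\le k$ gives $\|\Pi_{i-1}\mathbf X_i\|\le(2\sqrt k+z)/\sqrt r$, except with probability $e^{-k}$. Hence, with probability tending to one,
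$$
\|\Pi_{i-1}\mathbf X_i\|^2\le(c^2+1/B)/B\qquad\text{for all }i.
$$
Let $\Omega_B$ be the intersection of these three events.

Since $S_{i-1}$ lies in the range of $\Pi_{i-1}$,
$$
p_i\|S_i\|^2-p_{i-1}\|S_{i-1}\|^2
=d_i\Bigl\|S_{i-1}+\frac{p_i}{d_i}\Pi_{i-1}\Delta_i\Bigr\|^2+p_i\|\Delta_i\|^2-\frac{p_i^2}{d_i}\|\Pi_{i-1}\Delta_i\|^2.
$$
On $\Omega_B$, the last two terms together are at least
$$
\Bigl\{p_i\Bigl(1-\frac{2c}{\sqrt B}\Bigr)^2-\frac{(c^2+1/B)p_i^2}{Bd_i}\Bigr\}\int_{(i-1)/B}^{i/B}\omega^2.
$$
By the mean value theorem, $1/(Bd_i)$ is a value of $1/p'$ on this interval. Uniform continuity and summation give (A4). ∎

*Proof of Theorem 4.1.* Define $Q_x$ like $Q$, with $x$ in place of $\theta$. By (1), $\mathbb E_{Q_0}\mathcal E\le1$.

The likelihood factors for the initial information, the scores and the audit decisions do not involve $(x,b)$. Let $\mathbf Z$ have the audited scores as rows, and let $\mathbf W$ collect their latent labels. Integrating out $b$ leaves the $N(x\mathbf 1,\bar\Gamma)$ density at $\mathbf W$, where $\bar\Gamma=\bar\sigma^2I+\bar\eta\mathbf Z\mathbf Z^\top/r$. Thus Lemma A.1 applies with
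$$
M=\mathbf 1^\top\bar\Gamma^{-1}(\mathbf W-\theta\mathbf 1),\qquad \mathcal I=\mathbf 1^\top\bar\Gamma^{-1}\mathbf 1.
$$

Define
$$
\mathcal J(\omega)=\sigma^2\int\omega^2+\eta\|S_B(\omega)\|^2,\qquad \mathcal J^*=\min_{\int\omega=1}\mathcal J(\omega).
$$
We have $1/\mathcal I=\min\{\omega^\top\bar\Gamma\omega:\mathbf 1^\top\omega=1\}$, which can only decrease when items are added. Also $\bar\Gamma\succeq(\bar\sigma^2/\sigma^2)(\sigma^2I+\eta\mathbf Z\mathbf Z^\top/r)$. Therefore
$$
k/\mathcal I\ge(\bar\sigma^2/\sigma^2)\,\mathcal J^*\qquad\text{on }\{K\le k\}. \tag{A5}
$$

For $0<c<\infty$, apply (A4) with $p=y^2-\sigma^2$ and $m=B$. By (A1)–(A2), on $\Omega_B$ and for large $B$,
$$
\mathcal J(\omega)\ge\int(y_0y-\epsilon_B)\omega^2
\ge\Bigl(1-\frac{\epsilon_B}{y_0^2}\Bigr)\Bigl\{v+\int y_0y(\omega-w)^2\Bigr\} \tag{A6}
$$
whenever $\int\omega=1$. Lemma A.1 now excludes every
$$
V<\chi(\bar\sigma^2/\sigma^2)(1-\epsilon_B/y_0^2)\,v.
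$$
Let $B\to\infty$ and $\tau\downarrow0$. If $c=0$, use this argument with arbitrarily small positive constants in place of $c$. If $c=\infty$, use $\mathcal J^*\ge\sigma^2$ in (A5). ∎

### A.3 Proof of Theorem 4.2

Below, $C$ denotes constants that do not depend on $n$ or $P$, and $\mathbb E_{t-1}$ is conditional expectation given the past. Statements are for all sufficiently large $n$.

For a unit vector $e$, the even moments of $e^\top h$ are at most those of a standard normal variable. Hence $\mathbb E\exp(ze^\top h)\le\exp(z^2/2)$. Jensen's inequality under the density $\psi(h^{(1)})/\rho$ gives $\exp(zA)\le\rho^{-1}\exp(z^2/2)$, so
$$
A^2\le2\log(1/\rho). \tag{A7}
$$
In particular, $c_n\ge c_0$ implies $r\le Ck\log k$.

Selection also shifts the means of nonlinear functions of $h$. This effect is measured by
$$
\mathcal Tf(e)=\mathbb E[f(h)\{\psi(e^\top h)-\rho\}].
$$

**Lemma A.3.** *Let $e$ be a uniform unit vector and let $f$ be square integrable. Put $j_0=2$ if $f$ is orthogonal to all linear functions, and $j_0=1$ otherwise. Then*
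$$
\mathbb P\bigl\{|\mathcal Tf(e)|>7\sqrt\rho\,(N^2/r)^{j_0/2}\|f\|_2\bigr\}\le2\exp(-N).
$$

*Proof.* Normalize $\|f\|_2=1$. By the Funk–Hecke formula, $\mathcal T$ multiplies the spherical harmonics of degree $j$ by a scalar $\nu_j$, and $\nu_0=0$. The dimensions $D_j$ of these spaces are nondecreasing and satisfy $D_j\ge\binom rj\ge(r/j)^j$ for $1\le j\le r$. The Hilbert–Schmidt identity gives
$$
\sum_jD_j\nu_j^2=\operatorname{Var}\psi(h^{(1)})\le\rho,
$$
so $\nu_j^2\le\rho/D_j$.

A spherical harmonic $F$ of degree $j$ satisfies $\|F\|_N\le(N-1)^{j/2}\|F\|_2$ for $N\ge2$ (Beckner, 1992). The part of $\mathcal Tf$ of degree at most $N$ therefore has $L^N$ norm at most
$$
\sqrt\rho\sum_{j=j_0}^N(N^2/r)^{j/2}\le2\sqrt\rho\,(N^2/r)^{j_0/2}.
$$
It exceeds three times this bound with probability at most $3^{-N}$.

The remaining part has squared $L^2$ norm at most $\rho(N/r)^N$. By Chebyshev's inequality, it exceeds $\sqrt\rho\,N/r$ with probability at most $(N/r)^{N-2}\le\exp(-N)$. Adding the two parts proves the lemma. ∎

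**Lemma A.4.** *We have $\mathbb P(H)\to1$. Moreover, with $u$ given by (4) at $c=c_0$,*
$$
\frac1n\sum_tw_t^2\phi_t^2\to u_\epsilon(1),\qquad 0<u_\epsilon(1)\le u(1)+2c_0\sqrt\epsilon .
$$

*Proof.* Spherical symmetry gives $\mathbb E_{t-1}[R_th_t]=\kappa_t\rho Ae_t$. Since $\rho A/\sqrt{kr}=c_n/n$,
$$
\mathbb E_{t-1}[X_t-X_{t-1}]=-\ell_tX_{t-1}/n\qquad\text{when }\|X_{t-1}\|\le\zeta_t. \tag{A8}
$$
Let $t_*$ be the first $t$ with $\|X_{t-1}\|>\zeta_t$. For $t<t_*$,
$$
\|X_t\|^2=(1-2\ell_t/n)\|X_{t-1}\|^2+w_t^2/n+\delta_t,
$$
where the $\delta_t\mathbf 1\{t<t_*\}$ are martingale differences. Their variances are at most $C\{(kr)^{-1}+\rho k^{-2}\}$, and so sum to $o(1)$.

Divide the recursion by $\prod_{s\le t}(1-2\ell_s/n)$, which is bounded away from zero. Doob's inequality and convergence of Riemann sums give
$$
\max_{t<t_*,\ t\le n}\bigl|\,\|X_t\|^2-u_\epsilon(t/n)\bigr|\xrightarrow{p}0.
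$$
Since $\zeta^2=u_\epsilon+\epsilon$, this implies $\mathbb P(t_*\le n)\to0$.

The stated limit and its positivity follow from $u_\epsilon(1)=\int_0^1w(x)^2\exp(-2\int_x^1\ell)\,dx$. Finally, $z/\sqrt{z+\epsilon}\ge\sqrt z-\sqrt\epsilon$ for $z\ge0$. Hence $(u_\epsilon-u)'\le2c_0\sqrt\epsilon\,w$ wherever $u_\epsilon\ge u$, and integration gives the upper bound. ∎

*Proof of Theorem 4.2.* Fix $P\in\mathcal P_r$ and write $\beta=\beta_P$, so that $\|\beta\|\le1$. Put
$$
\varepsilon_t=Y_t-\mu_P-\beta^\top h_t,\qquad \xi_t=\varepsilon_t+\phi_t\beta^\top h_t.
$$
Let $f(h)=\mathbb E[\varepsilon_t\mid h_t=h]$ and $f_t(h)=\mathbb E[\xi_t^2\mid h_t=h]$. The function $f$ is orthogonal to constants and linear functions. Since $|\xi_t|\le1+|\beta^\top h_t|$, the norms $\|f\|_2$ and $\|f_t\|_2$ are at most $C$.

*Decomposition.* On $H$, solving the recursion (A8) gives
$$
X_n=(kr)^{-1/2}\sum_t\phi_tw_t\{R_th_t-\mathbb E_{t-1}[R_th_t]\}.
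$$
We have $T(\mu_P)=k^{-1/2}\sum_tw_tR_t\varepsilon_t+\sqrt r\,\beta^\top X_n$. Hence $T(\mu_P)=M+D$ on $H$, where
$$
M=\frac1{\sqrt k}\sum_tw_t\{R_t\xi_t-\mathbb E_{t-1}[R_t\xi_t]\},\qquad
D=\frac1{\sqrt k}\sum_tw_t\kappa_t\mathcal Tf(e_t).
$$
Because $\mathbb E\xi_t^2=s_P^2-(1-\phi_t^2)\|\beta\|^2$, we also have
$$
\frac1k\sum_tw_t^2\,\mathbb E_{t-1}[R_t\xi_t^2]=\mathcal V_P+D',\qquad
D'=\frac1k\sum_tw_t^2\kappa_t\mathcal Tf_t(e_t).
$$

*Remainders.* The audit rule ignores labels and commutes with rotations, so each $e_t$ is uniformly distributed. By Lemma A.3 and a union bound, outside an event of probability $4ne^{-N}$,
$$
|D|\le CN^2\sqrt n/r\le Ck^{-1/8},\qquad |D'|\le CN\sqrt{n/(kr)}\le Ck^{-1/8}.
$$

Each pilot estimate is unbiased. The kernel $YY'h^\top h'$ has second moment at most $r$, and its conditional mean $Y\beta^\top h$ has second moment at most one. The U-statistic variance formula therefore bounds the variance of each estimate by
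$$
C(k^{-3/4}+rk^{-3/2})\le Ck^{-1/2}\log k.
$$
The median errs by more than $k^{-1/8}$ only if at least half of the estimates do. This has probability at most $2^N(Ck^{-1/4}\log k)^{N/2}\le e^{-N}$. Thus there is an event $F$ with $P(F^c)\le(4n+1)e^{-N}$ on which
$$
|D|+|D'|+|\widehat{\mathcal V}-\mathcal V_P|\le Ck^{-1/8}.
$$

*Validity.* For $|\lambda|\le k^{1/20}$, put $\lambda_t=\lambda w_t/\sqrt k$, so that $|\lambda_t|\le1$. The variable
$$
\mathcal L_\lambda=\prod_t\frac{\exp(\lambda_tR_t\xi_t)}{\mathbb E_{t-1}\exp(\lambda_tR_t\xi_t)}
$$
has mean one. By Cauchy–Schwarz, $\mathbb E_{t-1}[R_t|\xi_t|^3e^{|\xi_t|}]\le C\sqrt\rho$. Taylor's theorem and $\log z\le z-1$ therefore give
$$
\log\mathcal L_\lambda\ge\lambda M-\tfrac12\lambda^2(\mathcal V_P+D')-C|\lambda|^3\sqrt n/k. \tag{A9}
$$
On $F\cap H$, it follows that
$$
\exp\{\lambda T(\mu_P)-\lambda^2\widehat{\mathcal V}/2\}\le\mathcal L_\lambda\exp(Ck^{-1/40}).
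$$
On $F^c$ we use the cap in (7). Altogether,
$$
\mathbb E_P\,\mathcal E(\mu_P)\le\tfrac12\bigl\{\exp(Ck^{-1/40})+(4n+1)e^{-N/2}\bigr\}.
$$
The right side does not depend on $P$ and tends to $1/2$. This proves (1) for $n\ge n_0$.

*Evidence.* The indicators $R_t$ are i.i.d. Bernoulli$(\rho)$. Hence the budget requirement in (2) holds, and $k^{-1}\sum_tw_tR_t\to1$ in probability. Taking $\lambda=\pm1$ in (A9) shows that $M=O_p(1)$, so $T(\mu_P)=O_p(1)$. Along an $\eta$-alternative, therefore,
$$
T(\mu_n)^2=2s_{P_n}^2\Lambda_n\{1+o_p(1)\}.
$$
By Lemma A.4 and Proposition 3.1, $\mathcal V_{P_n}$ is bounded away from zero, and
$$
\limsup\frac{\mathcal V_{P_n}}{s_{P_n}^2}\le\sigma^2\int w^2+\eta\, u_\epsilon(1)\le v(c_0,\eta)+2c_0\sqrt\epsilon .
$$
By continuity of $v$, we can choose $c_0<c$ and then $\epsilon$ so that the right side is below $V$.

The exponent in (7) is maximized at $\lambda^*=T(\mu_n)/\widehat{\mathcal V}$, which is $O_p(\sqrt{\Lambda_n})=o_p(k^{1/20})$. Restricting to $|\lambda-\lambda^*|\le1$, the logarithm of the integral is at least
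$$
T(\mu_n)^2/(2\widehat{\mathcal V})-O_p(\log\Lambda_n).
$$
Since $\Lambda_n=o(N)$ and $\mathbb P(H)\to1$, this proves (2). ∎

### A.4 Proof of Corollary 4.1

By Theorems 4.1 and 4.2, it suffices to show that $A^2\sim2\log(1/\rho)$. The upper bound is (A7).

For the lower bound, note that $A\ge(1-\underline\pi/\rho)a$ and $\mathbb P(h^{(1)}\ge a)=(\rho-\underline\pi)/(1-\underline\pi)\le\rho$. For fixed $\delta>0$, the probability that $\|Z\|>(1+\delta)\sqrt r$ is exponentially small in $r$, and hence is $o(\rho)$. Therefore $1-\Phi((1+\delta)a)\le\rho+o(\rho)$. The normal tail asymptotics give $(1+\delta)^2a^2\ge(2-o(1))\log(1/\rho)$. Let $\delta\downarrow0$. ∎

### A.5 Proof of Theorem 4.3

Use the law $Q$ of Section A.2. The posterior of $b$ given $\mathcal F_t$ is Gaussian. Call its mean $\widehat b_t$ and its covariance $\Sigma_t$. Then $\Sigma_0=\bar\eta I_r/r$ and
$$
\Sigma_t=\Sigma_{t-1}-R_t\frac{\Sigma_{t-1}Z_tZ_t^\top\Sigma_{t-1}}{V_t},\qquad V_t=\bar\sigma^2+Z_t^\top\Sigma_{t-1}Z_t.
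$$

Keep these functions of the history fixed, and define a new family $Q_x$ sequentially. Draw $Z_t\sim N(0,I_r)$, draw $W_t\sim N(x+\widehat b_{t-1}^\top Z_t,V_t)$, and apply the audit rule. Then $Q_\theta=Q$. The likelihood ratios have the form required in Lemma A.1, with
$$
M=\sum_t\frac{R_t(W_t-\theta-\widehat b_{t-1}^\top Z_t)}{V_t},\qquad \mathcal I=\sum_t\frac{R_t}{V_t}.
$$
Under $Q_0$, given any history, $(Z_t,W_t)$ has the same law as $(-Z_t,-W_t)$. The conditional law of $(Z_t,Y_t)$ thus belongs to $\mathcal P_r$ and has mean $1/2$. Consequently, every betting procedure satisfies $\mathbb E_{Q_0}\mathcal E\le1$.

It remains to bound $\mathcal I$ under $Q$. Since $0\preceq\Sigma_{t-1}\preceq\bar\eta I_r/r$,
$$
\mathbb E_{t-1}(Z_t^\top\Sigma_{t-1}Z_t-\operatorname{tr}\Sigma_{t-1})^4
=48\operatorname{tr}\Sigma_{t-1}^4+12(\operatorname{tr}\Sigma_{t-1}^2)^2\le60/r^2.
$$
As $n/r^2\to0$, we have $Z_t^\top\Sigma_{t-1}Z_t=\operatorname{tr}\Sigma_{t-1}+o_p(1)$ uniformly over $t\le n$. Each audit therefore lowers the trace by at most
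$$
\frac{\bar\eta}{r}\cdot\frac{Z_t^\top\Sigma_{t-1}Z_t}{\bar\sigma^2+Z_t^\top\Sigma_{t-1}Z_t}\le\frac{\bar\eta^2+o_p(1)}r.
$$
At the $i$th audit this gives $V_t\ge1-\bar\eta^2i/r-o_p(1)$, uniformly over $i\le k$. Hence, on $\{K\le k\}$,
$$
\frac{\mathcal I}k\le\int_0^1\frac{dx}{1-\bar\eta^2\gamma x}+o_p(1)=\frac1{v_{\rm bet}(\gamma,\bar\eta)}+o_p(1).
$$
Lemma A.1 excludes every $V<\chi\, v_{\rm bet}(\gamma,\bar\eta)$. Let $\tau\downarrow0$. ∎

### A.6 Proof of Theorem 4.4

Retain the notation of Section A.2, with $B$ a multiple of four. Enlarge the two label caps by $o(k)$ so that they equal $k$ and $k/2$.

Let $\tilde v,\tilde y_0,\tilde y,\tilde w$ be the objects of Section 3.1 for $c/\sqrt2$, with the argument of each function rescaled to $[0,1/2]$. Then $\tilde p=\tilde y^2-\sigma^2$ satisfies (A1) with $\tilde y,\tilde y_0$ and the same $c$. Also $\tilde p(1/2)=\eta$ and $\tilde y_0>y_0$. The analogue of $\mathcal J^*$ for the first $k/2$ audits is
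$$
\tilde{\mathcal J}^*=\min\Bigl\{2\sigma^2\int_0^{1/2}\omega^2+2\eta\|S_{B/2}(\omega)\|^2:\ \int_0^{1/2}\omega=\tfrac12\Bigr\}.
$$

We claim that there are $\delta>0$ and $B$ such that, on $\Omega_B$,
$$
\mathcal J^*>v+\delta\qquad\text{or}\qquad\tilde{\mathcal J}^*>\tilde v+\delta. \tag{A10}
$$
Suppose that both inequalities fail. Until the claim is proved, $o(1)$ denotes a deterministic bound that vanishes as $\delta\downarrow0$ and $B\to\infty$.

By (A6), the minimizer of $\mathcal J$ is within $o(1)$ of $w$ in $L^2$. Let $w_B$ equal $w(i/B)$ on group $i$. Lemma A.2(i) gives $\mathcal J(w_B)\le v+o(1)$, while $\int y_0yw_B^2=v+o(1)$. Applying (A4) to $w_B$ yields
$$
\sum_{i\le B}d_i\|S_{i-1}(w_B)+\alpha_ig_i\|^2=o(1),\qquad
g_i=\frac B{\sqrt k}\Pi_{i-1}\mathbf X_i\mathbf 1,\quad \alpha_i=\frac{p_iw(i/B)}{Bd_i}.
$$
The same argument at the earlier horizon gives
$$
\sum_{i\le B/2}\tilde d_i\|S_{i-1}(\tilde w_B)+\tilde\alpha_ig_i\|^2=o(1),
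$$
with the same vectors $g_i$.

For $B/4<i\le B/2$, the numbers $Bd_i,B\tilde d_i,\alpha_i,\tilde\alpha_i$ lie in a fixed compact subset of $(0,\infty)$. Hence both norms are $o(1)$ for some such $i$. Eliminating $g_i$ gives
$$
\|S_{i-1}(w_B-\varsigma\tilde w_B)\|=o(1),\qquad \varsigma=\alpha_i/\tilde\alpha_i.
$$
Now apply (A4) with $p(x)=\exp(2c^2x)$, for which $p-c^2p^2/p'=p/2$. It follows that
$$
\inf_{\varsigma\in\mathbb R}\int_0^{1/4}(w-\varsigma\tilde w)^2=o(1).
$$

The left side is a constant, and we show that it is positive. Otherwise $w$ and $\tilde w$ would be proportional on $[0,1/4]$, so that $y/y_0=\tilde y/\tilde y_0$ there. But the definition of $y$ gives, as $x\downarrow0$,
$$
\frac{y(x)}{y_0}-1\sim c\Bigl(1-\frac{\sigma^2}{y_0^2}\Bigr)\sqrt x,\qquad
\frac{\tilde y(x)}{\tilde y_0}-1\sim c\Bigl(1-\frac{\sigma^2}{\tilde y_0^2}\Bigr)\sqrt x.
$$
The coefficients differ because $\sigma>0$ and $\tilde y_0>y_0$. This contradiction proves (A10) for small $\delta$ and large $B$.

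Choose $\tau$ so that $\chi(\bar\sigma^2/\sigma^2)(z+\delta)>z+\delta/2$ for $z\in\{v,\tilde v\}$. Apply (A5) and (A3) at each horizon. By (A10), the following event has $Q$-probability tending to zero: both label caps hold, the log-evidence at time $n$ is at least $\chi k\theta^2/\{2(v+\delta/2)\}$, and the log-evidence at time $\lfloor n/2\rfloor$ is at least $\chi(k/2)\theta^2/\{2(\tilde v+\delta/2)\}$.

Select $b_n$ for this event as in the proof of Lemma A.1. The resulting sequence is an $\eta$-alternative for both horizons. Along it, the two events in (2) with factors $v+\delta/3$ and $\tilde v+\delta/3$ occur together with probability tending to zero. The theorem follows with $\epsilon_0=\delta/3$. ∎
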